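\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Counting Proof of the Overflow Threshold Formulas for Codes with Codeword Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nomura has determined the optimal first-order and second-order overflow thresholds of lossless prefix codes for general sources on countable alphabets, when each of finitely many code symbols has a positive cost. We give a short, self-contained proof of both formulas. It uses neither a Shannon--Fano--Elias type code nor the Kraft inequality. Instead, we count one set: the words whose cost first exceeds a given level at their last symbol. This count yields both the direct part and the converse part. It also shows that the formulas remain true for one-to-one codes without the prefix condition.
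\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{lossless} variable-length code can be judged by its average codeword length, following Shannon \cite{Shannon}, or by the probability that a codeword is longer than a prescribed threshold. Merhav \cite{Merhav} has studied the exponent of this \emph{overflow probability} for unifilar sources.

When the code symbols differ in duration or energy, length is replaced by \emph{cost}. Krause \cite{Krause} has found the optimal average cost for i.i.d.\ sources, and Han and Uchida \cite{HU} have done so for general sources. Uchida and Han \cite{UH} have treated an exponentially small probability of cost overflow. Nomura \cite[Theorems 5.1 and 6.1]{Nomura} has allowed this probability to be asymptotically as large as $\varepsilon$, and has expressed the optimal first-order and second-order thresholds through the information spectrum of the source (see also Nomura and Matsushima \cite{NM}).

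The proofs in \cite{Nomura,NM} quote two results on codes with cost. The converse part uses the Kraft inequality for unequal costs. The direct part uses the code of \cite{HU}, which matches the cost of every codeword to the self-information of its source sequence. To build that code, one partitions the unit interval according to the source distribution, attaches a second system of intervals to the words over the code alphabet, fits a word interval around the midpoint of each source interval, and estimates its width (see the proof of \cite[Theorem 4]{YN}). The alternative route of \cite[Remark 5.1]{Nomura} needs the same two results, together with the fixed-length coding theorems of \cite{SV,Hayashi}.

In this paper we replace both results by one count. Overflow depends only on which side of the threshold a cost falls, so all likely sequences may be given nearly the same cost. We therefore draw code symbols at random and stop when their total cost passes a level $t$. The possible outcomes are equally likely up to a constant factor, which tells us how many there are. In the direct part they serve as the codewords. In the converse part every word of cost at most $t$ is padded to a different outcome. The count does not involve the source distribution, and one limit argument then covers both orders.

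The ingredients are classical. The set of outcomes is the parsing dictionary of Tunstall and Khodak; see \cite{DRS} for its analysis by stopping times. Such trees have been used for equiprobable messages and unequal costs since Varn \cite{Varn}, and Savari \cite{Savari} has related the two subjects by renewal theory. Our padding is the usual ``$10\cdots0$'' padding of block ciphers. For \emph{equal} costs, overflow has been reduced to counting by Nomura, Matsushima and Hirasawa \cite{NMH}, by Kontoyiannis and Verd\'u \cite{KV}, and by Saito and Matsushima \cite{SM}. The closest of these to our argument is \cite{KV}. Its Theorem 1 reserves one word for the overflowing sequences, as we do, and its Theorems 2 and 3 are the equal-cost counterparts of our Lemmas \ref{lem:direct} and \ref{lem:converse}. The step from set sizes to the information spectrum is the standard one \cite{Han}, and appears in \cite{Nomura} as well. Our contribution is the observation that the stopped words alone supply everything about unequal costs that the two formulas require.

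Section II fixes the notation, and Section III contains the count. Section IV turns it into two finite-length bounds, from which Section V derives the formulas. Section VI discusses costs with memory.

\section{Codes with Cost and Their Overflow Probability}
\subsection{General sources and codes with cost}
A \emph{general source} is a sequence ${\bf X}=\{X^n\}_{n=1}^\infty$, where $X^n$ has an arbitrary distribution $P_{X^n}$ on ${\cal X}^n$ and ${\cal X}$ is finite or countably infinite.

The code alphabet is ${\cal U}=\{1,\dots,K\}$ with $K\ge2$, and logarithms have base $K$. Each symbol $u$ has a cost $c(u)\in(0,\infty)$, and the largest of these is $c_{\max}$. The cost $c({\bf w})$ of a word ${\bf w}$ is the sum of the costs of its symbols. The \emph{cost capacity} $\alpha$ is the unique positive number with
\begin{equation}\label{eq:capacity}
\sum_{u\in{\cal U}}K^{-\alpha c(u)}=1 .
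\end{equation}

A \emph{one-to-one encoder} $\varphi_n$ is an injection from ${\cal X}^n$ into the nonempty finite words over ${\cal U}$. It is a \emph{prefix encoder} if, in addition, no codeword is a prefix of another. We write $1^j$ for $j$ copies of the symbol $1$. The words $1^j2$, $j=1,2,\dots$, give a prefix encoding of any countable set.

\subsection{Overflow probability}
\begin{definition}
The overflow probability of $\varphi_n$ at a real threshold $\eta$ is
\[
\varepsilon_n(\varphi_n,\eta)=\Pr\{c(\varphi_n(X^n))>\eta\}.
\]
\end{definition}
We shall compare it with the tail of the self-information measured in units of cost,
\[
Z_n=\frac1\alpha\log\frac1{P_{X^n}(X^n)} .
\]

\section{Relationship between Codeword Cost and the Number of Codewords}
The following lemma is the only fact about codes that we need.

\begin{lemma}\label{lem:count}
Let $t$ be real and let $T\subseteq{\cal X}^n$.
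\begin{enumerate}
\item If $|T|\le K^{\alpha t}$, then some prefix encoder on ${\cal X}^n$ has cost at most $t+c_{\max}$ at every element of $T$.
\item If some one-to-one encoder has cost at most $t$ at every element of $T$, then $|T|\le K^{\alpha(t+c_{\max})}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $t<0$, either hypothesis forces $T=\emptyset$ and both claims are trivial. Let $t\ge0$.

Draw symbols independently, choosing $u$ with probability $K^{-\alpha c(u)}$ as (\ref{eq:capacity}) permits, and stop as soon as the total cost exceeds $t$. The number of draws is bounded, because $\min_u c(u)>0$. Let $W$ be the set of possible outcomes. By the stopping rule, no word of $W$ is a prefix of another, and each ${\bf w}\in W$ satisfies $t<c({\bf w})\le t+c_{\max}$. The outcome ${\bf w}$ has probability $K^{-\alpha c({\bf w})}$, and these probabilities sum to one. Hence
\begin{equation}\label{eq:count}
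K^{\alpha t}<|W|\le K^{\alpha(t+c_{\max})}.
\end{equation}

1) Since $|T|<|W|$, we can give the elements of $T$ distinct words of $W$ and have a word ${\bf w}_0\in W$ left over. Give the $j$th element of ${\cal X}^n\setminus T$ the word ${\bf w}_01^j2$. This is the required prefix encoder.

2) Take the codeword of an element of $T$. Append the symbol $2$, and then append $1$'s for as long as the cost is at most $t$. The result lies in $W$. Deleting its trailing $1$'s and the $2$ before them recovers the codeword. Thus $|T|\le|W|$, and (\ref{eq:count}) gives the claim.
\end{IEEEproof}

\begin{remark}
Although we do not use it below, the equivalence with fixed-length coding \cite[Theorem 3.1]{Nomura} can be read off from this proof. Given a fixed-length code of size $M_n$, apply 1) to its correctly decoded sequences with $t=(\log M_n)/\alpha$. The resulting overflow probability at $(\log M_n)/\alpha+c_{\max}$ is at most the error probability. Conversely, let $T$ be the set where a \emph{prefix} encoder has cost at most $t>0$. The events that the random word begins with $\varphi_n({\bf x})$, for ${\bf x}\in T$, are disjoint and each has probability at least $K^{-\alpha t}$. Numbering $T$ therefore gives a fixed-length code of size at most $K^{\alpha t}$, with error probability at most $\varepsilon_n(\varphi_n,t)$.
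\end{remark}

\section{Achievability and Finite-length Bounds}
We recall the two quantities studied in \cite{Nomura}. Throughout, $\inf\emptyset=+\infty$.

\begin{definition}\label{def:ach}
Let $0\le\varepsilon<1$. A sequence of thresholds $\{\eta_n\}$ is \emph{$\varepsilon$-achievable} if there are prefix encoders $\varphi_n$ with
\[
\limsup_{n\to\infty}\varepsilon_n(\varphi_n,\eta_n)\le\varepsilon .
\]
\end{definition}
\begin{definition}
For $0\le\varepsilon<1$ and $0<a<\infty$, put
\begin{align*}
R(\varepsilon|{\bf X})&=\inf\bigl\{R \bigm| \{nR\}\text{ is $\varepsilon$-achievable}\bigr\},\\
L(\varepsilon,a|{\bf X})&=\inf\bigl\{L \bigm| \{na+\sqrt n\,L\}\text{ is $\varepsilon$-achievable}\bigr\}.
\end{align*}
\end{definition}
In \cite{Nomura} thresholds are taken to be positive. This affects neither infimum, since $R\le0$ gives overflow probability one, and $na+\sqrt n\,L>0$ for large $n$.

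Each half of Lemma \ref{lem:count} gives one bound.

\begin{lemma}\label{lem:direct}
For every $n$ and every real $t$, some prefix encoder satisfies
\[
\varepsilon_n(\varphi_n,t+c_{\max})\le\Pr\{Z_n>t\}.
\]
\end{lemma}
\begin{IEEEproof}
The set $T=\{{\bf x}\mid P_{X^n}({\bf x})\ge K^{-\alpha t}\}$ has at most $K^{\alpha t}$ elements. The encoder from part 1) of Lemma \ref{lem:count} can overflow only when $X^n\notin T$, that is, when $Z_n>t$.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
For every $n$ and all real $t$ and $s$, every one-to-one encoder satisfies
\[
\Pr\{Z_n\ge t+s\}\le\varepsilon_n(\varphi_n,t)+K^{\alpha(c_{\max}-s)}.
\]
\end{lemma}
\begin{IEEEproof}
The left side is the total probability of the sequences with $P_{X^n}({\bf x})\le K^{-\alpha(t+s)}$. Those whose codeword cost exceeds $t$ contribute at most $\varepsilon_n(\varphi_n,t)$. By part 2) of Lemma \ref{lem:count} there are at most $K^{\alpha(t+c_{\max})}$ others, so they contribute at most $K^{\alpha(c_{\max}-s)}$.
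\end{IEEEproof}

\section{General Formulas for the Infimum of Achievable Overflow Thresholds}
The formulas are stated in terms of the functions
\[
F(R)=\limsup_{n\to\infty}\Pr\{Z_n\ge nR\},\qquad
F_a(L)=\limsup_{n\to\infty}\Pr\{Z_n\ge na+\sqrt n\,L\}.
\]
The two equalities below are Theorems 5.1 and 6.1 of \cite{Nomura}.

\begin{theorem}\label{thm:main}
For any general source and cost function as in Section II, any $0\le\varepsilon<1$ and any $0<a<\infty$,
\begin{align*}
R(\varepsilon|{\bf X})&=\inf\{R\mid F(R)\le\varepsilon\},\\
L(\varepsilon,a|{\bf X})&=\inf\{L\mid F_a(L)\le\varepsilon\}.
\end{align*}
Both equalities remain true if Definition \ref{def:ach} admits all one-to-one encoders.
\end{theorem}
\begin{IEEEproof}
In both cases the thresholds have the form $\eta_n(r)=a_n+b_nr$ with $b_n\to\infty$, where $(a_n,b_n)$ is $(0,n)$ or $(na,\sqrt n)$. Put
\[
G(r)=\limsup_{n\to\infty}\Pr\{Z_n\ge\eta_n(r)\},
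\]
which is $F(r)$ or $F_a(r)$ respectively. Fix a real $r$ and $\gamma>0$.

(Direct Part) Suppose that $G(r)\le\varepsilon$, and take the prefix encoders of Lemma \ref{lem:direct} with $t=\eta_n(r)$. Once $b_n\gamma\ge c_{\max}$, they satisfy
\[
\varepsilon_n(\varphi_n,\eta_n(r+\gamma))\le\Pr\{Z_n>\eta_n(r)\}.
\]
Hence $\{\eta_n(r+\gamma)\}$ is $\varepsilon$-achievable.

(Converse Part) Suppose that one-to-one encoders satisfy $\limsup_n\varepsilon_n(\varphi_n,\eta_n(r))\le\varepsilon$. Lemma \ref{lem:converse} with $t=\eta_n(r)$ and $s=b_n\gamma$ gives
\[
G(r+\gamma)\le\varepsilon+\lim_{n\to\infty}K^{\alpha(c_{\max}-b_n\gamma)}=\varepsilon .
\]

Prefix encoders are one-to-one, so both parts apply to either class of encoders. Thus the set of achievable $r$ and the set $\{r\mid G(r)\le\varepsilon\}$ are each carried into the other by adding any $\gamma>0$. They therefore have the same infimum, finite or infinite.
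\end{IEEEproof}

\begin{remark}
For a particular source it only remains to evaluate $F$ or $F_a$, as is done in \cite{Nomura} for i.i.d.\ and mixed sources. For example, consider an i.i.d.\ source with entropy $H$ whose self-information has variance $\sigma^2\in(0,\infty)$. The central limit theorem gives $F_{H/\alpha}(L)=1-\Phi(\alpha L/\sigma)$, where $\Phi$ is the standard normal distribution function. Hence $L(\varepsilon,H/\alpha|{\bf X})=\sigma\Phi^{-1}(1-\varepsilon)/\alpha$ for $0<\varepsilon<1$, with or without the prefix condition.
\end{remark}

\section{Concluding Remarks}
Both threshold formulas have been derived from the single count (\ref{eq:count}). The saving comes from designing the encoder for one threshold, which is all that Definition \ref{def:ach} asks. The code of \cite{HU} does more: it serves all thresholds at once and controls the average cost. We claim neither property for our encoder.

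Finally, consider the costs with memory of \cite{NM} and \cite[Section VII]{Nomura}. The symbol $u$ now costs $c(u|{\bf v})>0$ after the word ${\bf v}$, and one $\alpha>0$ satisfies $\sum_uK^{-\alpha c(u|{\bf v})}=1$ for every ${\bf v}$. Assume, as in \cite{YN}, that $c_{\max}=\sup_{u,{\bf v}}c(u|{\bf v})$ is finite. The costs are then also bounded away from zero, because $K^{-\alpha c(u|{\bf v})}\le1-K^{-\alpha c_{\max}}$. In the proof of Lemma \ref{lem:count}, draw $u$ after ${\bf v}$ with probability $K^{-\alpha c(u|{\bf v})}$. Nothing else changes, so Theorem \ref{thm:main} holds for these costs too.

The finiteness of $c_{\max}$ is left implicit in \cite[Section VII]{Nomura}, and it cannot simply be dropped. Let $K=2$ and $\alpha=1$, and at position $i$ let the symbols $2$ and $1$ cost $2^i$ and $-\log(1-2^{-2^i})$ respectively. In a word of cost at most $t$, the set $I$ of positions of the symbol $2$ is determined by the integer $\sum_{i\in I}2^i\in[0,t]$. Of two words with the same $I$, one is a prefix of the other. So a prefix encoder has at most $t+1$ codewords of cost at most $t$. For the uniform binary i.i.d.\ source this gives $R(\varepsilon|{\bf X})=+\infty$, whereas $\inf\{R\mid F(R)\le\varepsilon\}=1$.

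\end{document}
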